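# A SHARP THRESHOLD FOR THE WEIGHTS IN THE PROXIMAL POINT ALGORITHM FOR A FINITE FAMILY OF MONOTONE OPERATORS

Claude

*Autonomous unpublished manuscript*

*We study the viscosity proximal point algorithm that averages the resolvents of $m\ge2$ maximal monotone operators with a common zero. The step sizes lie in a compact subset of $(0,\infty)$, and the weights stay away from zero but need not converge. Suppose that, over any $N$ consecutive steps, the accumulated weight of each operator differs from a fixed share by at most $\Delta(N)$, where $\Delta\ge1$ is nondecreasing. If $\sum_l 1/\Delta(2^{2^l})=\infty$, we prove that the residuals tend to zero at a rate independent of the operators, and that for odd operators the iteration converges strongly without the viscosity term. If the series converges, both conclusions fail in infinite dimensions for some linear operators and some weights obeying the bound. Thus an imbalance of order $\log\log N$ is always tolerated, while one of order $(\log\log N)^{1+\varepsilon}$ need not be.*

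**Keywords:** monotone operators, proximal point algorithm, viscosity method, variable weights, asymptotic regularity, strong convergence.

**MSC2020:** 47H05, 47H09, 47J25.

## 1. Introduction

Let $T_1,\dots,T_m$, $m\ge2$, be maximal monotone operators on a real Hilbert space $H$, with resolvents $J_r^{T_i}=(I+rT_i)^{-1}$, and suppose that $Z=\bigcap_iT_i^{-1}(0)$ is nonempty. For one operator, Rockafellar's proximal point algorithm [1] converges weakly to a zero, and Güler [2] showed that norm convergence can fail. Norm convergence is restored by an anchor term, as in Xu [3], or by the viscosity term of Moudafi [4].

Eslamian [5] carried this over to a finite family. With normalized weights, his scheme is

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)M_nx_n+e_n,\qquad M_n=\sum_{i=1}^mw_{n,i}J_{r_n}^{T_i}. \tag{1.1}$$

Here $f:H\to H$ is a contraction with constant $\kappa<1$, $\alpha_n\in[0,1]$, $\sum_n\|e_n\|<\infty$, $\sum_iw_{n,i}=1$, and $w_{n,i}\ge b$ for a fixed $b\in(0,1/m)$. He obtained strong convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\liminf r_n>0$. His theorem places no restriction on how the weights move.

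When the weights and steps are constant, $M_n$ is a single firmly nonexpansive map, and two further properties are known.

**(P1)** For suitable $\alpha_n$, the residual $\rho(x_n)$, where $\rho(x)=\max_i\|x-J_1^{T_i}x\|$, tends to zero at a rate that does not depend on the operators. This follows, for instance, from Sabach and Shtern [6].

**(P2)** If the operators are odd, that is, $T_i(-x)=-T_ix$, then the iteration converges strongly with $\alpha_n\equiv0$. This follows from Baillon, Bruck and Reich [7], and it covers linear operators.

Further rates of type (P1) are given in [8, 9, 10], for one operator or for mappings that stabilize as $n\to\infty$. Brézis and Lions [11] obtained (P2) for one operator with variable steps. Products of finitely many orthogonal projections converge strongly if each projection recurs with bounded gaps (Sakai [12]), and can fail to do so otherwise (Kopecká and Paszkiewicz [13]). In (1.1) there are no gaps, since every operator acts at every step.

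We ask *how much the weights in (1.1) may vary before (P1) and (P2) are lost*. We have not seen this question in the literature.

Throughout, $0<r_*\le r_n\le r^*$ and $\Delta:\mathbb N\to[1,\infty)$ is nondecreasing. We call the weights **$\Delta$-balanced** if there are $\bar w_1,\dots,\bar w_m\in[b,1]$ such that

$$\Big|\sum_{k=n}^{n+N-1}r_k(w_{k,i}-\bar w_i)\Big|\le\Delta(N)\qquad\text{for all } n,\ N,\ i. \tag{1.2}$$

Constant weights are balanced with $\Delta\equiv1$, whatever the steps. For constant steps, $\Delta$ can also be taken bounded when a fixed finite list of weight vectors is used in every epoch, reshuffled arbitrarily each time.

The answer is the same for both properties. In infinite dimensions, each of them holds for all $\Delta$-balanced weights exactly when

$$\sum_{l=0}^\infty\frac1{\Delta(2^{2^l})}=\infty . \tag{1.3}$$

Theorems 3.1 and 3.2 prove sufficiency. Theorem 3.3 proves necessity, using $r_n\equiv1$, skew-adjoint operators and weights that even converge. We also show that, for $\Delta\equiv K$ and $\alpha_n=1/(n+2)$, the time needed to guarantee a fixed small residual is doubly exponential in $K$. The threshold is exact for the class defined by (1.2); we do not classify individual weight sequences.

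The positive results combine the symmetry argument of [7] with the doubling of variables of Kružkov [14] and Kobayashi [15]. The counterexample carries a vector along an orthonormal sequence with summable losses, as in [13]. To do this with almost balanced weights, we adapt three devices from elsewhere: coupling through a slightly detuned oscillator [16], absorption of a wave by time-reversed emission [17], and sign sequences with small autocorrelation [18].

## 2. Preliminaries

The letter $C$ denotes positive constants that depend only on $m,b,r_*,r^*$. The maps $J_r^T$ and $I-J_r^T$ are firmly nonexpansive. Hence each $M_n$ is nonexpansive and $\rho$ is $1$-Lipschitz. An *orbit* is a sequence with $x_{n+1}=M_nx_n$.

For the first two lemmas, assume that $0\in Z$ and fix an orbit. Put $\sigma_n=r_0+\dots+r_{n-1}$, and let $x(t)$ be the piecewise affine curve with $x(\sigma_n)=x_n$. For $t\in[\sigma_n,\sigma_{n+1})$ set

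$$w_i(t)=w_{n,i},\qquad y_i(t)=J_{r_n}^{T_i}x_n,\qquad v_i(t)=\frac{x_n-y_i(t)}{r_n}\in T_iy_i(t),$$

$$p(t)=\max_i\|v_i(t)\|,\qquad q(t)=p(t)^2+\sum_i\langle v_i(t),y_i(t)\rangle .$$

Every term of $q$ is nonnegative by monotonicity. Moreover,

$$\dot x=-\sum_iw_iv_i,\qquad\|\dot x\|\le p,\qquad\|x-y_i\|\le2r^*p,\qquad|\langle v_i,x\rangle|\le Cq. \tag{2.1}$$

**Lemma 2.1.** *The following statements hold.*

(i) *The sequence $\|x_n\|$ is nonincreasing, and $\int_0^\infty q\le C\|x_0\|^2$.*

(ii) *For $s\ge0$ and $k\le n$,*
$$\rho(x(s))\le Cp(s),\qquad\|x_n-x(s)\|\le\|x_k-x(s)\|+C(n-k)p(s).$$
*If the $T_i$ are odd, the same holds with $-x(s)$ in place of $x(s)$.*

(iii) *Let $\lambda\ge2$ be an integer and $L=r_*\lambda^4$. If $n-k=\lambda^{16}-\lambda$, then $[\sigma_k,\sigma_n]$ contains an interval of length $L$ whose image under $x(\cdot)$ has diameter at most $C\|x_0\|\lambda^{-3}$.*

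*Proof.* Expand $\|x_n\|^2=\|y_i+r_nv_i\|^2$ and use $\|x_{n+1}\|^2\le\sum_iw_{n,i}\|y_i\|^2$. This gives

$$\|x_n\|^2-\|x_{n+1}\|^2\ge b\sum_i\big(2r_n\langle v_i,y_i\rangle+r_n^2\|v_i\|^2\big),$$

and (i) follows.

Since $J_r^{T_i}(y_i+rv_i)=y_i$ for every $r>0$, we have

$$\|x(s)-J_r^{T_i}x(s)\|\le2\|x(s)-y_i(s)\|+rp(s).$$

Thus $\rho(x(s))$ and all the numbers $\|M_nx(s)-x(s)\|$ are at most $Cp(s)$. Nonexpansiveness gives (ii). For the last assertion of (ii), note that odd operators have odd resolvents.

In (iii), the interval contains $\lambda^{11}$ nonoverlapping intervals of length $L$. On one of them $\int p^2\le C\|x_0\|^2\lambda^{-11}$, and the squared diameter of its image is at most $L\int p^2$. □

The next lemma replaces the time invariance that is available for constant parameters.

**Lemma 2.2.** *Let the weights be $\Delta$-balanced. Let $\iota=1$, or let $\iota=-1$ and the $T_i$ be odd. For $L\ge r_*$ define*

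$$F_\iota(t)=\frac1L\int_0^L\|x(t)-\iota\,x(t-\iota h)\|^2\,dh .$$

*Let $W=[\sigma_k,\sigma_n]$ with $n-k\le N$. If $t_0\le t_1$ and the points $t_0,\ t_1,\ t_0-\iota L,\ t_1-\iota L$ lie in $W$, then*

$$F_\iota(t_1)\le F_\iota(t_0)+C\Delta(N)\int_Wq .$$

*Proof.* Put

$$\Omega=\{(t,s):t_0\le t\le t_1,\ 0\le\iota(t-s)\le L\}\subset W\times W,\qquad h_i(t,s)=\langle v_i(t),x(t)-\iota x(s)\rangle .$$

By (2.1),

$$F_\iota(t_1)-F_\iota(t_0)=-\frac2L\sum_i\iint_\Omega\big[w_i(t)h_i(t,s)+w_i(s)h_i(s,t)\big]\,ds\,dt .$$

Write $\delta_i=w_i-\bar w_i$. The bracket, multiplied by $\bar w_i$, equals

$$w_i(t)w_i(s)\big[h_i(t,s)+h_i(s,t)\big]-w_i(t)\delta_i(s)h_i(t,s)-w_i(s)\delta_i(t)h_i(s,t). \tag{2.2}$$

Since $\iota v_i(s)\in T_i(\iota y_i(s))$, monotonicity and (2.1) give

$$h_i(t,s)+h_i(s,t)=\langle v_i(t)-\iota v_i(s),\,x(t)-\iota x(s)\rangle\ge-2r^*\big(p(t)+p(s)\big)^2 .$$

So the first term of (2.2) contributes at most $C\int_Wq$ to $F_\iota(t_1)-F_\iota(t_0)$.

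For the second term, fix $t$ and put $P(t)=\int_{W\cap[t-L,t+L]}p$. The section $\Omega_t=\{s:(t,s)\in\Omega\}$ is an interval. On it, $h_i(t,\cdot)$ is bounded in modulus by $Cq(t)+p(t)P(t)$ and has total variation at most $p(t)P(t)$.

A primitive of $\delta_i$ is affine between consecutive nodes. By (1.2), the integral of $\delta_i$ over any subinterval of $W$ therefore has modulus at most $\Delta(N)$. Integration by parts yields

$$\Big|\int_{\Omega_t}\delta_i(s)h_i(t,s)\,ds\Big|\le C\Delta(N)\big(q(t)+p(t)P(t)\big).$$

Since $\int_WpP\le2L\int_Wp^2$ and $L\ge r_*$, the second term contributes at most $C\Delta(N)\int_Wq$. The third term is treated in the same way, with $s$ fixed. □

The remaining lemmas prepare the counterexample. In them $r_n\equiv1$. Recall that a skew-adjoint linear operator, possibly unbounded, is maximal monotone and odd.

**Lemma 2.3.** *Let the $T_i$ be skew-adjoint. Let $w_i:[0,N]\to[b,1]$ be piecewise continuous functions with sum $1$, and put $w_{n,i}=\int_n^{n+1}w_i$. Let $X$ be a curve such that $X$, $\dot X$ and all $T_iX$ are uniformly continuous on each interval $(n,n+1)$. Put*

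$$\mathcal A=\int_0^N\Big\|\dot X+\sum_iw_iT_iX\Big\|+\sum_{n=1}^{N-1}\|X(n+)-X(n-)\|,\qquad\mathcal B=\int_0^N\Big(\|\dot X\|^2+\sum_i\|T_iX\|^2\Big).$$

*Then every orbit satisfies $\|x_N-X(N-)\|\le\|x_0-X(0+)\|+\mathcal A+C\sqrt{\mathcal B}$.*

*Proof.* For a skew-adjoint operator $T$, points $x,x'\in H$ and $\xi\in D(T)$, we have

$$\|J_1^Tx-(x'-T\xi)\|^2\le\|x-x'\|^2+\|\xi+T\xi-x'\|^2. \tag{2.3}$$

Indeed, put $d=x-x'$, $\eta=\xi+T\xi-x'$ and $g=(I-J_1^T)(d-\eta)$. The left side equals $\|d-g\|^2$, and $\langle g,d-\eta\rangle\ge\|g\|^2$. So the left side is at most $\|d\|^2-\|g\|^2-2\langle g,\eta\rangle\le\|d\|^2+\|\eta\|^2$.

Apply (2.3) to $T_i$ with $x=x_n$, $x'=X(n+)$ and $\xi_i=w_{n,i}^{-1}\int_n^{n+1}w_iX$. As $T_i$ is closed, $w_{n,i}T_i\xi_i=\int_n^{n+1}w_iT_iX$. Hence $\|\xi_i+T_i\xi_i-x'\|^2\le C\mathcal B_n$, where $\mathcal B_n$ is the part of $\mathcal B$ coming from $(n,n+1)$. Averaging over $i$ gives

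$$\|x_{n+1}-X((n+1)-)\|\le\big(\|x_n-X(n+)\|^2+C\mathcal B_n\big)^{1/2}+\int_n^{n+1}\Big\|\dot X+\sum_iw_iT_iX\Big\| .$$

The lemma follows by induction, because $((a+\sqrt c)^2+c')^{1/2}\le a+\sqrt{c+c'}$ for $a,c,c'\ge0$. □

For vectors $a,d$, let $a\wedge d$ be the skew operator $y\mapsto\langle d,y\rangle a-\langle a,y\rangle d$. Let $\zeta$ be a unit vector orthogonal to $L^2(\mathbb R)$. On $\mathbb R\zeta\oplus L^2(\mathbb R)$, let $\partial$ be the skew-adjoint operator given by $\partial\zeta=0$ and $\partial\varphi=\varphi'$ for $\varphi\in H^1(\mathbb R)$. Fix a nonnegative $u\in C_c^\infty(0,1)$ with $\|u\|=1$.

**Lemma 2.4.** *Let $0<\vartheta\le1/2$ and $K\ge2$. There are a unit vector $\psi\in L^2(\mathbb R)$, a positive integer $n\le C\vartheta^{-2}\log K$, a function $\gamma:[-2n,0]\to\{-1,0,1\}$ that is constant between consecutive integers, and a solution $Y(t)=\beta(t)\zeta+\varphi(t)$ of*

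$$\dot Y=\big(\partial+\gamma(t)\,u\wedge\vartheta\zeta\big)Y,\qquad Y(0)=\zeta, \tag{2.4}$$

*such that $\|Y(-2n)-\psi\|\le2/K$, $\ \|\psi\|_{H^2}+\|\varphi(t)\|_{H^2}\le C$, and*

$$\int_{-2n}^0\big(\vartheta^2\beta^2+\langle u,\varphi\rangle^2+\langle\psi,\varphi\rangle^2+\langle\psi',\varphi\rangle^2\big)\,dt\le C. \tag{2.5}$$

*Proof.* Equation (2.4) preserves the norm, and it reads

$$\dot\varphi=\varphi'+\gamma\vartheta\beta u,\qquad\dot\beta=-\gamma\vartheta\langle u,\varphi\rangle .$$

Let $(\beta_0,\varphi_0)$ be its solution for $t\le0$ when $\gamma$ is the indicator function of $[-1,0]$, and put $\varphi_0(t)=0$ for $t>0$. Then

$$\varphi_0(t)=-\vartheta\int_{\max\{t,-1\}}^0\beta_0(t')\,u(\cdot+t-t')\,dt'\qquad(t\le0).$$

Thus $\varphi_0(t)$ is supported in $(-t-1,-t+1)$, with $\|\varphi_0(t)\|\le\vartheta$ and $\|\varphi_0(t)\|_{H^2}\le C\vartheta$. Conservation of the norm and continuity give $\beta_0\ge1/2$. Consequently $|\int_{\mathbb R}\varphi_0(-1)|\ge\frac\vartheta2\int u$, and $\mu=\beta_0(-1)$ satisfies $1-\mu^2=\|\varphi_0(-1)\|^2\ge\vartheta^2/C$. In particular,

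$$\vartheta^2\sum_{k\ge0}\mu^{2k}\le C. \tag{2.6}$$

Let $n$ be the least integer with $\mu^n\le1/K$; then $n\le C\vartheta^{-2}\log K$. Given signs $s_0,\dots,s_{n-1}$, put $\gamma=s_k$ on $(-2k-1,-2k)$ and $\gamma=0$ elsewhere. Since $\varphi_0(t)\perp u$ for $t\le-2$, the solution of (2.4) is

$$\varphi(t)=\sum_{k<n}s_k\mu^k\varphi_0(t+2k),\qquad\beta(t)=\mu^k\beta_0(t+2k)\quad\text{on }[-2k-2,-2k].$$

The summands of $\varphi(t)$ have disjoint supports, so $\|\varphi(t)\|_{H^2}\le C$ by (2.6). We have $\|\varphi(-2n)\|^2=1-\mu^{2n}\ge3/4$. Hence $\psi=\varphi(-2n)/\|\varphi(-2n)\|$ satisfies $\|\psi\|_{H^2}\le C$ and $\|Y(-2n)-\psi\|\le2/K$.

On $[-2k-2,-2k]$, both $\vartheta|\beta|$ and $|\langle u,\varphi\rangle|$ are at most $\vartheta\mu^k$. With (2.6), this bounds the first two terms of (2.5). The integrals of the last two terms over $[-2n,2-2n]$ are at most $C$.

For $t\ge2-2n$, the support condition gives

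$$\langle\varphi(-2n),\varphi(t)\rangle=\sum_{k>l}s_ks_l\,\mu^{k+l}\langle\varphi_0(2k-2n),\varphi_0(t+2l)\rangle .$$

Each inner product on the right has modulus at most $C\vartheta^2$ and vanishes for $t$ outside an interval of length $4$. For independent uniform signs, the products $s_ks_l$ with $k>l$ are orthonormal. The expected integral of the square of the left side is therefore at most $C\vartheta^4(\sum_k\mu^{2k})^2\le C$. The same argument applies to $\langle\varphi(-2n)',\varphi(t)\rangle$. Some choice of signs thus gives (2.5). □

From now on, $\tau_j=\lceil\exp(1.01^j)\rceil$.

**Lemma 2.5.** *Let $j_0$ be sufficiently large in terms of $m$ and $b$, and let $(K_j)_{j\ge j_0}$ be nondecreasing with $2\le K_j\le j^2$. There are skew-adjoint operators $T_1,\dots,T_m$ on a separable Hilbert space, orthonormal vectors $\zeta_j$, and finite blocks $B_j$ of weight vectors $(j\ge j_0)$ with the following properties.*

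(i) *The length of $B_j$ is $N_j\le C\tau_{j+1}\log K_j$. Its weights satisfy $w_{n,i}\ge b$ and $|w_{n,i}-1/m|\le CK_j\tau_j^{-1/4}$.*

(ii) *For each $i$, the numbers $w_{n,i}-1/m$ sum to zero over $B_j$. Their sum over any set of consecutive positions in $B_j$ has modulus at most $CK_j$.*

(iii) *For $j>j_0$, we have $\sum_iT_i\zeta_j=0$ and $\|T_i\zeta_j\|^2\le C/(K_{j-1}\tau_j)$.*

(iv) *For $j_0\le j<J$, let $U_{j,J}$ be the linear map obtained by applying the steps $M_n$ with the weights of $B_j,\dots,B_{J-1}$ in turn. Then*
$$\|U_{j,J}\zeta_j-\zeta_J\|^2\le C\sum_{l=j_0}^J\frac1{K_l}.$$

*Proof.* Put $\vartheta_j=(\tau_j/\tau_{j+1})^{1/2}$ and $\omega_j=\tau_j^{-1/4}$. For large $j_0$ we have $\vartheta_j\le1/2$, $\omega_{j+1}\le\omega_j/4$ and $K_j\le\tau_j^{0.01}$.

*Step 1. The operators.* Let $H_0=\bigoplus_{j\ge j_0}(\mathbb R\zeta_j\oplus E_j)$, where each $E_j$ is a copy of $L^2(\mathbb R)$. Define $S_0\zeta_j=0$ and $S_0=\tau_j^{-1}\partial$ on $E_j$. Apply Lemma 2.4 in $\mathbb R\zeta_{j+1}\oplus E_j$ with the parameters $\vartheta_j,K_j$, and denote its objects by $u_j,\psi_j,n_j,\gamma_j,Y_j$.

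Each level $j$ has two *gates* $g=(j,1)$ and $g=(j,2)$. A gate consists of two vectors and a frequency:

$$(a_{j,1},d_{j,1},\theta_{j,1})=\big(\psi_j,\ \psi_j'+\tfrac\pi2\zeta_j,\ \omega_j\big),\qquad(a_{j,2},d_{j,2},\theta_{j,2})=\big(u_j,\ \vartheta_j\zeta_{j+1},\ 2\omega_j\big).$$

Distinct frequencies differ by a factor of at least $2$.

Let $H_1=\bigoplus_g\mathbb C$, regarded as a real Hilbert space, and let $\Theta$ multiply the coordinate $g$ by $\mathrm i\theta_g$. Define a bounded operator $V:H_0\to H_1$ by its coordinates

$$V_gy=(K_j\tau_j)^{-1/2}\big(\langle d_g,y\rangle+\mathrm i\langle a_g,y\rangle\big),$$

where $j$ is the level of $g$. Then

$$V_g^*\,\mathrm i\,V_g=(K_j\tau_j)^{-1}\,a_g\wedge d_g. \tag{2.7}$$

On $H_0\oplus H_1$ put $S=S_0\oplus\Theta$ and $D(y,z)=(-V^*z,Vy)$, and define

$$T_1=-S-D,\qquad T_2=-S+D,\qquad T_i=-S\quad(i\ge3).$$

These operators are skew-adjoint. Property (iii) holds because $S\zeta_j=0$ and

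$$\|V\zeta_j\|^2=\frac{\pi^2}{4K_j\tau_j}+\frac1{K_{j-1}\tau_j}.$$

We shall use Lemma 2.3 with $w_1=1/m+\delta/2$, $w_2=1/m-\delta/2$, and $w_i=1/m$ for $i\ge3$, where $\delta(t)$ is a scalar function. Then $\sum_iw_iT_i=-(S+\delta D)$.

*Step 2. A path from $\zeta_j$ to $\zeta_{j+1}$.* Fix $j$, and write $\tau,K,\omega$ for $\tau_j,K_j,\omega_j$. The block $B_j$ consists of $1+2n_j$ time slots of length $\tau$. Its length is as stated in (i), and it has at most $C\tau^{0.02}$ slots.

On the first slot put

$$y(t)=\cos\frac{\pi t}{2\tau}\,\zeta_j+\sin\frac{\pi t}{2\tau}\,\psi_j .$$

On the remaining slots let $y$ follow $Y_j$, slowed down by the factor $\tau$. This path joins $\zeta_j$ to $\zeta_{j+1}$ with one jump, of size at most $2/K$. On every slot it satisfies

$$\dot y=\big(S_0+\gamma\,\tau^{-1}a_g\wedge d_g\big)y,\qquad\|y\|=1,\qquad\|\dot y\|+\|S_0y\|\le C/\tau, \tag{2.8}$$

with a constant $\gamma\in\{-1,0,1\}$. On the first slot this holds with $g=(j,1)$ and $\gamma=1$, because $\langle\psi_j',\psi_j\rangle=0$. On the other slots it holds with $g=(j,2)$, by (2.4).

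Only the gates $(j-1,2)$, $(j,1)$, $(j,2)$ and $(j+1,1)$ contribute to $\int\|Vy\|^2$ over the block.

- The two gates of level $j$ contribute at most $C/K_j$, by (2.5) and the trivial bound on the first slot.
- The gate $(j-1,2)$ contributes only on the first slot, and at most $\vartheta_{j-1}^2\tau_j/(K_{j-1}\tau_{j-1})=1/K_{j-1}$.
- The gate $(j+1,1)$ contributes at most $CK_{j+1}^{-1}\int\vartheta_j^2\beta^2\le C/K_{j+1}$, again by (2.5).

Omitting the first term when $j=j_0$, we obtain

$$\int_{B_j}\|Vy\|^2\,dt\le C\big(K_{j-1}^{-1}+K_j^{-1}+K_{j+1}^{-1}\big). \tag{2.9}$$

*Step 3. The weights.* Consider one slot, with gate $g$ and constant $\gamma$, and measure $t$ from its beginning. If $\gamma=0$, take $\delta=0$, and let the operators $\Phi,\chi,\Psi$ below be zero.

If $\gamma=\pm1$, let $\nu$ be a point of $(2\pi/\tau)\mathbb Z$ nearest to $\theta_g+\gamma K\theta_g^2$, and put

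$$\delta(t)=A\cos\nu t,\qquad A=\big(2K|\nu^2-\theta_g^2|/\theta_g\big)^{1/2}.$$

For large $j_0$ we have $|\nu/\theta_g-1|\le1/10$ and $\frac12K\theta_g^2\le\gamma(\nu-\theta_g)\le2K\theta_g^2$. Hence $A\le CK\omega$, and all weights are at least $b$. The integral of $\delta$ over the slot is zero, and over any subinterval it has modulus at most $2A/\nu\le CK$. This proves (i) and (ii).

Define diagonal operators $\Phi(t)$ and $\chi$ on $H_1$ by their entries at each gate $h$:

$$\Phi_h(t)=A\,\frac{\nu\sin\nu t-\mathrm i\theta_h\cos\nu t}{\nu^2-\theta_h^2},\qquad\chi_h=\frac{A^2\theta_h}{2(\nu^2-\theta_h^2)} .$$

Then $\dot\Phi=\Theta\Phi+\delta I$, the mean of $\delta\Phi$ over a period is $-\mathrm i\chi$, and $\chi_g=\gamma K$. Put $\Psi(t)=\int_0^t(\delta\Phi+\mathrm i\chi)$, which has period $2\pi/\nu$.

We have $|\Phi_h|\le A/|\nu-\theta_h|$ for every $h$, and $|\nu-\theta_h|\ge\frac13\max\{\nu,\theta_h\}$ for $h\ne g$. It follows that

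$$\|\Phi\|\le\frac C\omega,\qquad\|\Theta\Phi\|\le C,\qquad\|\Psi\|\le\frac{CK}\omega,\qquad|\chi_h|\le CK^2\omega\quad(h\ne g). \tag{2.10}$$

*Step 4. An approximate solution.* On the slot define

$$X=\big(y-V^*\Psi Vy,\ \Phi Vy\big).$$

By (2.7) and (2.8), the two components of $\dot X-(S+\delta D)X$ are

$$-\sum_{h\ne g}\chi_hV_h^*\,\mathrm i\,V_hy-V^*\Psi V\dot y+S_0V^*\Psi Vy\qquad\text{and}\qquad\Phi V\dot y+\delta\,VV^*\Psi Vy .$$

Only gates of levels $j-1,j,j+1$ occur in these expressions. Each factor $V$ or $V^*$ is therefore bounded by $C\tau_{j-1}^{-1/2}\le C\tau^{-0.49}$. The $H^2$ bounds of Lemma 2.4 show that the factor $S_0V^*$ is bounded by $C\tau^{-1.47}$.

By (2.8) and (2.10), the five terms above are bounded, in order, by constant multiples of

$$\tau^{-1.21},\qquad\tau^{-1.72},\qquad\tau^{-1.70},\qquad\tau^{-1.24},\qquad\tau^{-1.45}.$$

These estimates, and the same bounds applied to $X$, $SX$ and $DX$, give

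$$\|\dot X-(S+\delta D)X\|\le C\tau^{-1.2},\qquad\|X-(y,0)\|\le C\tau^{-0.2},$$

$$\|\dot X\|+\|SX\|+\|DX\|\le C\big(\|Vy\|+\tau^{-1}\big).$$

The last line uses $\|\Theta\Phi\|\le C$.

There are at most $C\tau^{0.02}$ slots. So the contribution of $B_j$ to $\mathcal A$, including the mismatches at its two ends, is at most $C\tau^{-0.18}+2/K\le C/K$. Its contribution to $\mathcal B$ is at most a constant times the right side of (2.9).

Put $\eta=\sum_{l=j_0}^J1/K_l$. Applying Lemma 2.3 once, to the concatenation of $B_j,\dots,B_{J-1}$, we get $\|U_{j,J}\zeta_j-\zeta_J\|\le C(\eta+\sqrt\eta)$. The left side is also at most $2$, and (iv) follows. □

## 3. Main Results

We begin with the rate of convergence. Put

$$\Sigma(N)=\sum_{l\ge0:\ 2^{2^l}\le N}\frac1{\Delta(2^{2^l})},\qquad\lambda_j=2^{16^j}\quad(j\ge0).$$

Then $\lambda_{j+1}=\lambda_j^{16}$. Grouping the terms of $\Sigma(N)$ in fours gives

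$$\Sigma(N)\le4+4\sum_{j\ge0:\ \lambda_{j+1}\le N}\frac1{\Delta(\lambda_{j+1})}. \tag{3.1}$$

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be maximal monotone operators with a common zero $z$. Let $r_*\le r_n\le r^*$, and let the weights $w_{n,i}\ge b$ be $\Delta$-balanced. Let $\{x_n\}$ be generated by (1.1), and put*

$$R=\max\Big\{\|x_0-z\|,\ \frac{\|f(z)-z\|}{1-\kappa}\Big\}+\sum_n\|e_n\| .$$

*Then, for $2\le N\le n$,*

$$\rho(x_n)\le\frac{CR}{\sqrt{\Sigma(N)}}+\sum_{k=n-N}^{n-1}\big(2R\alpha_k+\|e_k\|\big). \tag{3.2}$$

*In particular, if (1.3) holds and $\alpha_n\to0$, then $\rho(x_n)\to0$ at a rate determined by $R,\Delta,m,b,r_*,r^*$ and the sequences $\{\alpha_n\}$, $\{\|e_n\|\}$.*

*Proof.* Translate so that $z=0$. First let $\{x_n\}$ be an orbit with $\|x_0\|\le R$. We claim that

$$\rho(x_N)^2\,\Sigma(N)\le CR^2. \tag{3.3}$$

Fix $j$ with $\lambda_{j+1}\le N$. Put $\lambda=\lambda_j$, $L=r_*\lambda^4$, $W_j=[\sigma_{N-\lambda_{j+1}},\sigma_{N-\lambda}]$ and $Q_j=\int_{W_j}q$. Let $t_0$ be the right end of the interval supplied by Lemma 2.1(iii), and let $t_1=\sigma_{N-\lambda}$. Lemma 2.2 gives

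$$\frac1L\int_{t_1-L}^{t_1}\|x_{N-\lambda}-x(s)\|^2\,ds=F_1(t_1)\le CR^2\lambda^{-6}+C\Delta(\lambda_{j+1})Q_j .$$

The mean of $\lambda^2p^2$ over the same interval is at most $CR^2\lambda^{-2}$. Hence there is a time $s$ with

$$\|x_{N-\lambda}-x(s)\|^2+\lambda^2p(s)^2\le CR^2\lambda^{-2}+C\Delta(\lambda_{j+1})Q_j .$$

By Lemma 2.1(ii),

$$\rho(x_N)\le\rho(x(s))+\|x_N-x(s)\|\le\|x_{N-\lambda}-x(s)\|+C\lambda p(s).$$

Therefore

$$\frac{\rho(x_N)^2}{\Delta(\lambda_{j+1})}\le CR^2\lambda_j^{-2}+CQ_j .$$

The intervals $W_j$ do not overlap, so $\sum_jQ_j\le CR^2$. Summing over $j$, and using (3.1) and $\rho(x_N)\le R$, we obtain (3.3).

Now let $\{x_n\}$ be generated by (1.1). The inequality

$$\|x_{n+1}\|\le\big(1-(1-\kappa)\alpha_n\big)\|x_n\|+\alpha_n\|f(0)\|+\|e_n\|$$

gives $\|x_n\|\le R$, and then $\|f(x_n)\|\le R$. Thus $\|x_{k+1}-M_kx_k\|\le2R\alpha_k+\|e_k\|$.

Start an orbit at $x_{n-N}$ at time $n-N$. By nonexpansiveness, its value at time $n$ differs from $x_n$ by at most the sum in (3.2). Condition (1.2) is invariant under shifts, so (3.3) applies to this orbit. This proves (3.2). For the last assertion, first choose $N$ large and then let $n\to\infty$. □

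Under the same condition, odd operators need no viscosity term.

**Theorem 3.2.** *Let $T_1,\dots,T_m$ be odd maximal monotone operators. Let $r_*\le r_n\le r^*$, let the weights $w_{n,i}\ge b$ be $\Delta$-balanced, and assume (1.3). If $\sum\|e_n\|<\infty$, then every sequence with*

$$x_{n+1}=\sum_{i=1}^mw_{n,i}J_{r_n}^{T_i}x_n+e_n$$

*converges strongly to a point of $Z$.*

*Proof.* The resolvents are odd, so $0\in Z$. Suppose first that $e_n=0$, and let $\ell=\lim\|x_n\|$. By Lemma 2.1(i), $p(t)\to0$, and hence $\|x(t)\|\to\ell$.

Put $W_j=[\sigma_{\lambda_j},\sigma_{\lambda_{j+1}}]$ and $Q_j=\int_{W_j}q$. We have $\sum Q_j<\infty$, while $\sum1/\Delta(\lambda_{j+1})=\infty$ by (1.3) and (3.1). So $\Delta(\lambda_{j+1})Q_j\to0$ along a subsequence. All limits in $j$ below are taken along it.

Put $\lambda=\lambda_j$, $L=r_*\lambda^4$ and $t_0=\sigma_\lambda$. Let $t_1$ be the left end of the interval supplied by Lemma 2.1(iii) in $W_j$. Then $F_{-1}(t_1)\to4\ell^2$, and Lemma 2.2 gives

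$$\frac1L\int_{t_0}^{t_0+L}\|x_\lambda+x(s)\|^2\,ds=F_{-1}(t_0)\ge4\ell^2-o(1).$$

By the parallelogram law, the mean of $\|x_\lambda-x(s)\|^2$ over this interval tends to zero. So does the mean of $\lambda^2p(s)^2$. We can therefore choose $s_j\ge\sigma_{\lambda_j}$ with

$$\|x_{\lambda_j}-x(s_j)\|\to0,\qquad\lambda_jp(s_j)\to0 .$$

Fix $n$. For $\lambda_j\ge n$, Lemma 2.1(ii) applied to $-x(s_j)$ yields

$$\|x_n+x(s_j)\|\ge\|x_{\lambda_j}+x(s_j)\|-C\lambda_jp(s_j)=2\ell-o(1).$$

Using the parallelogram law again, we get

$$\limsup_j\|x_n-x(s_j)\|^2\le2\big(\|x_n\|^2-\ell^2\big).$$

The right side tends to zero as $n\to\infty$. By the triangle inequality, $\{x_n\}$ is a Cauchy sequence. Its limit lies in $Z$ because $\rho(x_n)\le Cp(\sigma_n)\to0$.

In the presence of errors, $\{x_n\}_{n\ge k}$ stays within $\sum_{l\ge k}\|e_l\|$ of the orbit started at $x_k$ at time $k$. That orbit converges to a point of $Z$. Letting $k\to\infty$ shows that $\{x_n\}$ is Cauchy and that its limit lies in the closed set $Z$. □

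Condition (1.3) cannot be weakened in either theorem.

**Theorem 3.3.** *Let $H$ be infinite-dimensional, $m\ge2$, $0<b<1/m$, $r_n\equiv1$ and $e_n\equiv0$. Suppose that the series in (1.3) converges. Then there are skew-adjoint operators $T_1,\dots,T_m$ on $H$ and a number $c>0$ with the following properties.*

(a) *For some $\Delta$-balanced weights with $w_{n,i}\ge b$ and $w_{n,i}=1/m+O(n^{-1/5})$, there is an orbit that does not converge strongly.*

(b) *Let $\alpha_n\in[0,1]$ tend to zero, and let $n_*\in\mathbb N$. There are $\Delta$-balanced weights $w_{n,i}\ge b$ and a unit vector $x_0$ such that (1.1), applied to $-T_1,\dots,-T_m$ with $f\equiv x_0$, has $\rho(x_n)\ge c$ for some $n\ge n_*$.*

*Proof.* We may assume that $H$ is separable, extending the operators by zero otherwise. We use Lemma 2.5.

Consider any weight sequence made of blocks $B_j$, reversed blocks, and uniform weight vectors. A window of $N$ consecutive steps cuts through at most two blocks. By Lemma 2.5(i) and (ii), the left side of (1.2), with $\bar w_i=1/m$, is at most

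$$C_1\sup_{j\ge j_0}K_j\min\{1,N\tau_j^{-1/4}\} \tag{3.4}$$

for a constant $C_1=C_1(m,b)$. Choose

$$K_j=\min\big\{j^2,\ \Delta(\lceil\tau_j^{1/8}\rceil)/C_1\big\}.$$

If $N\ge\tau_j^{1/8}$, then $C_1K_j\le\Delta(N)$. If $N<\tau_j^{1/8}$, then $C_1K_jN\tau_j^{-1/4}\le C_1j^2\tau_j^{-1/8}\le1$ for large $j_0$. So (3.4) is at most $\Delta(N)$, and all these weight sequences are $\Delta$-balanced.

Each interval $[2^{2^l},2^{2^{l+1}})$ contains $\lceil\tau_j^{1/8}\rceil$ for a bounded number of indices $j$. Hence $\sum1/K_j<\infty$. Let $\eta>0$ be small in terms of $m$ and $b$, and choose $j_0$ so large that

$$\sum_{j=j_0}^J\frac1{K_j}\le\eta \tag{3.5}$$

for every $J$. In particular $K_j\ge2$, and Lemma 2.5 applies.

(a) Start at $\zeta_{j_0}$ and use the blocks $B_{j_0},B_{j_0+1},\dots$ in order. By Lemma 2.5(iv), the orbit is within $C\sqrt\eta\le1/10$ of $\zeta_J$ at the end of $B_{J-1}$, for every $J>j_0$. The $\zeta_J$ are orthonormal, so the orbit is not Cauchy. An index $n$ in $B_j$ satisfies $n\le C\tau_j^{1.02}$, and there $|w_{n,i}-1/m|\le C\tau_j^{-0.24}$. This gives the stated convergence of the weights.

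(b) Take $J\ge j_0+2$ with $\tau_J\ge n_*$, and let $x_0=\zeta_J$. Define

$$\Lambda_0=0,\qquad\Lambda_{n+1}=(1-\alpha_n)\Lambda_n+1,\qquad\Lambda=\tau_J\sqrt{K_{J-1}} .$$

We have $\Lambda_n\le n$, and $\Lambda_n\to\infty$ because $\alpha_n\to0$. Let $n_0$ be the least index such that $\Lambda_n\ge\Lambda$ for all $n\ge n_0$. Then $n_0\ge\tau_J$ and $\Lambda_{n_0}\le\Lambda+1$.

Use uniform weights before time $n_0$. Then use $B_{J-1},\dots,B_{j_0}$, each one reversed, and afterwards use uniform weights again.

For $n<n_0$, apply (2.3) to $-T_i$ with $x'=\xi=\zeta_J$ and average over $i$. With Lemma 2.5(iii), this gives

$$\|x_{n+1}-\zeta_J\|^2\le(1-\alpha_n)\|x_n-\zeta_J\|^2+\frac C{K_{J-1}\tau_J}.$$

Hence $\|x_{n_0}-\zeta_J\|^2\le C\Lambda_{n_0}/(K_{J-1}\tau_J)\le C\sqrt\eta$.

The reversed blocks have total length $N\le C\tau_J\log K_{J-1}$. Summing the identity $\alpha_n\Lambda_n=1+\Lambda_n-\Lambda_{n+1}$ gives

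$$\sum_{n=n_0}^{n_0+N-1}\alpha_n\le\frac{N+1}\Lambda\le\frac{C\log K_{J-1}}{\sqrt{K_{J-1}}}\le C\eta^{1/4}. \tag{3.6}$$

All iterates lie in the unit ball. So during these $N$ steps, the viscosity term changes the trajectory by at most $C\eta^{1/4}$.

Since $J_1^{-T_i}=(J_1^{T_i})^*$, the reversed blocks $B_{J-1},\dots,B_j$ without viscosity apply the map $U_{j,J}^*$. This map has norm at most one, and therefore

$$\|U_{j,J}^*\zeta_J-\zeta_j\|^2\le2-2\langle\zeta_J,U_{j,J}\zeta_j\rangle\le C\sqrt\eta .$$

Thus the iterate is within $C\eta^{1/4}$ of $\zeta_{j_0+1}$ at the beginning of the last reversed block, and within $C\eta^{1/4}$ of $\zeta_{j_0}$ at its end.

Finally, $\|x_{n+1}-x_n\|\le\rho(x_n)+2\alpha_n$. By (3.6), the residuals in that block add up to at least $\sqrt2-C\eta^{1/4}\ge1$. One of them is at least $c=1/N_{j_0}$, and this number does not depend on $J$ or on $\{\alpha_n\}$. □

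To state the consequences, fix an infinite-dimensional $H$, numbers $m\ge2$ and $b\in(0,1/m)$, and a sequence $\alpha_n\to0$ in $[0,1]$. Take $r_n\equiv1$ and $e_n\equiv0$. Let $\mathcal R_n(\Delta)$ be the supremum of $\rho(x_n)$ over all instances of (1.1) with $R\le1$ and $\Delta$-balanced weights $w_{n,i}\ge b$. Theorems 3.1–3.3 give the following equivalence.

**Corollary 3.1.** *In this setting, the following are equivalent.*

(i) $\sum_l1/\Delta(2^{2^l})=\infty$.

(ii) $\mathcal R_n(\Delta)\to0$.

(iii) *For all odd maximal monotone operators and all $\Delta$-balanced weights $w_{n,i}\ge b$, every orbit converges strongly.*

(iv) *Statement (iii) holds for all skew-adjoint linear operators.*

For a bounded imbalance, the same proofs determine how the waiting time grows.

**Corollary 3.2.** *In the same setting, let $\alpha_n=1/(n+2)$ and $\Delta\equiv K$. Let $n(\varepsilon,K)$ be the least index from which on $\mathcal R_n(\Delta)\le\varepsilon$. There are positive constants $\varepsilon_0,K_0,c_0,C$, depending only on $m$ and $b$, such that*

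$$c_0K\le\log\log n(\varepsilon,K)\le\frac{CK}{\varepsilon^2}\qquad(0<\varepsilon\le\varepsilon_0,\ K\ge K_0).$$

*Proof.* For the upper bound, use (3.2) with $N=\lfloor\sqrt n\rfloor$. We have $\Sigma(N)\ge K^{-1}\log_2\log_2N$, and the sum in (3.2) is at most $4/\sqrt n$ for $n\ge4$.

For the lower bound, note that the proof of Theorem 3.3(b) uses (3.5) only for the chosen $J$. Here $K_j=\min\{j^2,K/C_1\}$. Fix a large $j_0$ with $\sum_{j\ge j_0}j^{-2}\le\eta/2$, and take $J=\lfloor\eta K/(2C_1)\rfloor$. For large $K$ we have $J\ge j_0+2$, and (3.5) holds.

That proof then gives a residual of at least $1/N_{j_0}$ at some time $n\ge\tau_J\ge\exp(1.01^J)$. By Lemma 2.5(i), $N_{j_0}\le C\tau_{j_0+1}\log j_0$, which does not depend on $K$. Any $\varepsilon_0$ smaller than the reciprocal of this bound gives the claim. □
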